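\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\begin{document}
\title[Merge and Measure]{Merge and Measure: When the Variance of Influence Is an Index of Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Influence, heterogeneity, loss functions, entropy, maximum principle}
\begin{abstract}
The variance of the influences between pairs of training points has been proposed as a measure of the heterogeneity of a sample. This article asks for which losses it has the most basic property of such a measure: merging two classes should not increase it. With three or more classes, no nontrivial smooth convex loss with invertible Hessians has this property. Singular losses can have it, up to a critical exponent. If a contamination of size $t$ produces a variance of order $t^\beta$, then the supremum of the possible $\beta$ is infinite for two classes, $2$ for three classes, and $1+\Theta(\ell^{-1/2})$ for $\ell$ classes. The limiting exponent is that of Shannon entropy. An explicit convex loss is given whose influence variance has the merging property and lies between three quarters of the entropy and the entropy, for any number of classes.
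\end{abstract}
\maketitle

\section{Introduction}

Training data is often pooled from sources that disagree, and it would be useful to read the extent of the disagreement off a trained model. Huang, Mortveit and Reidys~\cite{HMR} propose to do this by means of influence, the rate at which the fitted loss at one point changes with the weight of another~\cite{CW,KL}. They let $X$ be the influence between a random pair of training points, use its variance $\mathbb V[X]$ as a proxy for the entropy of the mixing proportions, and purify a sample by driving this variance down. Their experiments support the proxy, and they stress that it depends on the loss and the model. Which losses make it a measure of heterogeneity?

Measures of diversity disagree on many comparisons, but they agree that a population does not become more diverse when one class is absorbed into another~\cite{PT}. A sample whose wrong labels are spread over nine digits is at least as heterogeneous as one in which the same wrong labels all name a single digit. We take this as our requirement. We test it in the simplest setting, where $\ell$ labels compete at one input. A failure there is inherited by linear models and by fully expressive models on any finite set of inputs.

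Several ingredients of the problem are classical. Up to finite-sample terms, the variance is $\tr[(H^{-1}\Sigma)^2]$, where $H$ is the Hessian of the training loss and $\Sigma$ is the covariance of the gradients. The comparison of these two matrices is White's information matrix test~\cite{White}, which Chesher~\cite{Chesher} interpreted as a test for neglected heterogeneity. The optimal loss, viewed as a function of the class proportions, is the generalized entropy of~\cite{GD}, and every generalized entropy comes from a convex loss~\cite{BMN,DKR}. Closest to our approach is the work of van Erven, Reid and Williamson~\cite{ERW}. They show that the mixability of a loss is governed by the largest eigenvalue of the Hessian of its generalized entropy, taken relative to that of Shannon entropy. The influence variance turns out to be the sum of the squares of the same eigenvalues. We know of no earlier study of which functions this sum can be.

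\medskip

Under the hypotheses of~\cite{HMR}, namely smoothness, convexity and an invertible Hessian, the answer to our question is that no loss works. Corollary~\ref{C:regular} shows that for $\ell\ge3$ either the variance vanishes identically or some merge strictly increases it.

We then drop these hypotheses, and assume only that the influences exist and are continuous as long as the set of classes present does not change. What matters is the response of the variance to a small contamination $t$ of a pure sample. A nondegenerate optimum responds like $t^2$. Theorems~\ref{T:upper} and~\ref{T:lower} show that the supremum $\beta_\ell$ of the exponents compatible with merging satisfies
\begin{equation}\label{E:summary}
\beta_2=\infty,\qquad \beta_3=2,\qquad
1+\frac{c}{\sqrt{\ell-1}}\le\beta_\ell\le1+\frac1{\sqrt{\ell-1}-1}\quad(\ell\ge3),
\end{equation}
where $c>0$ is an absolute constant. Thus a response $t^\beta$ is possible for every number of classes if and only if $\beta\le1$. At this critical exponent, Theorem~\ref{T:entropy} provides a loss for which the variance does track entropy.

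\medskip

Section~\ref{S:basic} expresses the variance through the optimal loss. Section~\ref{S:main} states the main results and outlines the argument. Section~\ref{S:appl} treats specific losses and models with inputs, and Section~\ref{S:disc} discusses scope and open questions. The proofs for Sections~\ref{S:basic} and~\ref{S:main}, and that of Theorem~\ref{T:entropy}, are collected in Section~\ref{S:proofs}.

\section{Some preliminary facts}\label{S:basic}

There are $\ell=N+1$ classes, numbered $0,\dots,N$. A sample is described by its vector of proportions $p$ in the probability simplex $\Delta$. The vertices $e_i$ are the pure samples, and $S(p)=-\sum_ip_i\log p_i$. An \emph{open face} is the set of points with a given support. Sums and derivatives at $p$ involve only indices in the support of $p$.

A \emph{learner} consists of a set $\Theta$ and losses $L_0,\dots,L_N\colon\Theta\to\mathbb R$, bounded below, whose \emph{risk}
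\[
\Phi(w)=\inf_{\theta\in\Theta}\sum_iw_iL_i(\theta),\qquad w\in\mathbb R_{\ge0}^\ell,
\]
is $C^2$ on each open face of the orthant. The learner is \emph{convex} if $\Theta$ is a Euclidean space and the $L_i$ are convex. It is \emph{regular} if, in addition, the $L_i$ are $C^2$ and for every $p\in\Delta$ the function $\sum_ip_iL_i$ has a minimizer $\hat\theta(p)$ at which its Hessian $H$ is invertible. This minimizer is then unique. The first lemma is standard, and part (c) is the construction of~\cite{BMN,DKR}.

\begin{lemma}\label{L:risk}
\textup{(a)} The risk is concave, homogeneous of degree one, and continuous on $\Delta$. If $w_j>0$, then $L_j\to\partial_j\Phi(w)$ along every minimizing sequence for $\sum_iw_iL_i$.

\textup{(b)} For a regular learner, $\Phi$ is $C^2$ up to the boundary of $\Delta$, and
\[
\partial_i\partial_j\Phi(p)=-\nabla L_j(\hat\theta(p))^TH^{-1}\nabla L_i(\hat\theta(p)).
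\]

\textup{(c)} Every continuous concave function $\Phi$ on $\Delta$ that is $C^2$ on the open faces is the risk of the convex learner
\begin{equation}\label{E:FY}
L_i(\theta)=\max_{p\in\Delta}\bigl(p\cdot\theta+\Phi(p)\bigr)-\theta_i,\qquad\theta\in\mathbb R^\ell.
\end{equation}
\end{lemma}

By (a), $X_{ij}=\partial_i\partial_j\Phi(p)$ is the derivative of the fitted loss of class $j$ with respect to the weight of class $i$. This is the influence used in~\cite{HMR}. Homogeneity gives $\sum_jp_jX_{ij}=0$. We define the \emph{influence variance} by
\[
V(p)=\sum_{i,j}p_ip_jX_{ij}^2.
\]
It vanishes at the vertices. In a sample of $n$ points with proportions $p$, the classes of a random pair have a law within $O(1/n)$ of $p\otimes p$. Hence $\mathbb V[X]=V(p)+O(1/n)$ for fixed $p$.

We work with the convex function $\Psi=-\Phi$. Give the tangent space of an open face of $\Delta$ at $p$ the Fisher inner product $\sum_i\xi_i\xi_i'/p_i$. For a function $U$ on that face, let $\nabla U$ and $M_U$ be the arrays of first and second directional derivatives of $U$ in an orthonormal basis. Let $\|\cdot\|$ be the Frobenius norm. Then $M_S=-I$, and $0\preceq M\preceq M'$ implies $\|M\|\le\|M'\|$.

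\begin{lemma}\label{L:formula}
\textup{(a)} We have $V=\|M_\Psi\|^2$. If $p_0>0$ and $A$ is the Hessian of $\Psi$ in the coordinates $x=(p_1,\dots,p_N)$, then $V=\tr(JAJA)$ with $J=\diag(x)-xx^T$.

\textup{(b)} If $\Psi=\sum_i\phi_i(p_i)$, $a_i=p_i\phi_i''(p_i)$ and $R=\sum_ip_ia_i$, then
\begin{equation}\label{E:sep}
\|M_\Psi\|^2=\sum_ia_i^2(1-2p_i)+R^2.
\end{equation}
If moreover $\phi_i=\phi_j=\phi$ and $a(r)=r\phi''(r)$, then
\begin{equation}\label{E:h}
(\partial_i-\partial_j)\|M_\Psi\|^2=h_R'(p_i)-h_R'(p_j),\qquad h_R(r)=a(r)^2(1-2r)+2Rr\,a(r).
\end{equation}
\end{lemma}

\begin{lemma}\label{L:compare}
Suppose the risks of two learners agree at the vertices, and $\sqrt{V_1}\le\sqrt{V_2}+\epsilon$ on $\Delta$ for some $\epsilon\ge0$. Then $\Phi_1\le\Phi_2+\epsilon S$ on $\Delta$.
\end{lemma}

In particular, the single function $V$ determines the risk up to a linear term, and hence determines every influence $X_{ij}$ at every sample.

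\section{Main results}\label{S:main}

To \emph{merge} class $j$ into class $i$, where $i\neq j$ and $p_i,p_j>0$, is to replace $(p_i,p_j)$ by $(p_i+p_j,0)$. We call $V$ an \emph{index} if it is continuous on $\Delta$, vanishes only at the vertices, and is never increased by a merge. We call it a \emph{strict index} if it is continuous, symmetric in the classes, and satisfies Schur's condition~\cite{MO}
\begin{equation}\label{E:schur}
(\partial_i-\partial_j)V(p)>0\qquad\text{whenever }0<p_i<p_j.
\end{equation}
A strict index is strictly lowered by every merge. It is therefore an index, and its unique maximum is the equal mix. Our obstruction applies to all indices, while our examples are strict.

\begin{lemma}\label{L:edges}
Let $\ell\ge3$. If $V$ is continuous and never increased by a merge, then the function $v(t)=V((1-t)e_i+te_j)$ is the same for all $i\ne j$.
\end{lemma}

For $\ell=2$ we define $v$ using $i=0$ and $j=1$. An index has \emph{order at least} $\beta>0$ if, as $t\downarrow0$, the ratio $v(t)/t^\beta$ is asymptotic to a positive nondecreasing function of $t$. Examples are $v\sim Ct^\beta$, $v\sim t^\gamma|\log t|^k$ with $\gamma>\beta$, and $v\sim e^{-1/t}$. Let $\beta_\ell$ be the supremum of the $\beta$ for which some influence variance on $\ell$ classes is an index of order at least $\beta$.

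\begin{theorem}\label{T:upper}
Let $\ell\ge3$. If the influence variance of a learner is an index of order at least $\beta$, then
\[
\beta\le2\qquad\text{and}\qquad1-\frac1\beta\le(\ell-1)^{-\beta/2}.
\]
\end{theorem}

We outline the argument. Write $p=(1-t)e_0+tq$, where $q$ lies in the face $\Delta'$ opposite $e_0$. Thus $t$ is the amount of contamination and $q$ is its composition. Put $s=\sqrt v$. On each edge through $e_0$ we have $t(1-t)\Psi''=s$, and $s(t)/t$ is integrable at $0$. After subtracting an affine function, which does not change $V$, we may therefore assume
\begin{equation}\label{E:psi}
\Psi(t,e_i)=\psi(t):=\int_0^t\frac{(t-u)s(u)}{u(1-u)}\,du,\qquad i=1,\dots,N.
\end{equation}
Merging all contaminating classes gives $V(t,q)\ge v(t)$. So $\Psi$ is at least as curved inside the simplex as on these edges, which makes it sag below $\psi$. On the other hand, convexity keeps $\Psi$ above its tangent plane at $e_0$. If $\psi$ is too flat, there is not enough room for both.

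The amount of sag is estimated with the comparison functions of the next lemma. For $\beta>1$ put
\[
\alpha=\beta/2,\qquad K(q)=\min(\beta,2)\Bigl(1-\sum_iq_i^{1+\alpha}\Bigr).
\]

\begin{lemma}\label{L:barrier}
Let $g$ be a $C^2$ function of $t\in(0,1)$. With $\nabla K$ and $M_K$ computed on $\Delta'$,
\begin{equation}\label{E:blocks}
\|M_{\psi-gK}\|^2=\bigl(s-t(1-t)g''K\bigr)^2+2(1-t)\Bigl(g'-\frac gt\Bigr)^2|\nabla K|^2+\frac{g^2}{t^2}\|M_K\|^2.
\end{equation}
Furthermore,
\begin{equation}\label{E:K}
K^2+\frac{2|\nabla K|^2}{(1+\alpha)^2}+\frac{\|M_K\|^2}{\alpha^2(1+\alpha)^2}\le2K.
\end{equation}
\end{lemma}

\begin{lemma}\label{L:sag}
Let $\ell\ge3$, let $V$ be an index of order at least $\beta>1$, and normalize $\Psi$ as in~\eqref{E:psi}. Then $\Psi\ge0$, and for every $q\in\Delta'$,
\[
\limsup_{t\downarrow0}\frac{\Psi(t,q)}{\psi(t)}\le1-K(q).
\]
\end{lemma}

Theorem~\ref{T:upper} is the resulting inequality $K\le1$ at the center of $\Delta'$. The next theorem shows that it is exact for three classes and gives the right rate as $\ell\to\infty$. Together the two theorems prove~\eqref{E:summary}.

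\begin{theorem}\label{T:lower}
There is an absolute constant $c>0$ such that, in each of the following cases, the influence variance of some convex learner is a strict index with $v(t)\sim Ct^\beta$ for some $C>0$:
\begin{enumerate}
\item[(a)] $\ell=2$ and $\beta>0$;
\item[(b)] $\ell=3$ and $\beta=2$;
\item[(c)] $\ell\ge2$ and $0<\beta\le1$;
\item[(d)] $\ell\ge2$ and $1<\beta\le1+c/\sqrt{\ell-1}$.
\end{enumerate}
\end{theorem}

A nontrivial regular learner responds quadratically, so Theorem~\ref{T:upper} rules it out for $\ell\ge4$. For $\ell=3$ it falls in the case of equality, and Lemma~\ref{L:sag} is precise enough to rule it out there as well.

\begin{corollary}\label{C:regular}
Consider a regular learner with $\ell\ge3$ classes. Either one parameter minimizes all the $L_i$, so that $V\equiv0$, or there is a sample in which merging two classes strictly increases $V$.
\end{corollary}

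By continuity the proportions can be taken rational. The same merge then increases $\mathbb V[X]$ in all sufficiently large samples with these proportions.

\section{Applications}\label{S:appl}

\subsection{Standard losses}

For the squared loss $L_i(\theta)=\frac12|\theta-e_i|^2$ we have $\Phi=\frac12(1-\sum_ip_i^2)$ on $\Delta$, and~\eqref{E:sep} gives
\[
V=\sum_ip_i^2-2\sum_ip_i^3+\Bigl(\sum_ip_i^2\Bigr)^2.
\]
Suppose $30\%$ of the labels are wrong. If they are spread evenly over nine classes, then $S\approx1.27$ and $V\approx0.063$. Merging these nine classes lowers the entropy to $0.61$ and raises the variance to $0.176$.

For cross-entropy we have $\Phi=S$, and~\eqref{E:sep} gives $V=k-1$, where $k$ is the number of classes present. This variance ignores the proportions and is discontinuous. Adding a ridge penalty to each $L_i$ makes the learner regular, and then Corollary~\ref{C:regular} applies.

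\subsection{Entropy}

Theorem~\ref{T:upper} gives $\beta_4<1.67$ and $\beta_{10}<1.32$. It shows that no learner with four or more classes has $\sqrt V=S$. More generally, for each $\gamma>1$ and all large $\ell$, neither $S^\gamma$ nor $(1-\sum_ip_i^2)^\gamma$ is an influence variance. Entropy itself can be matched closely.

\begin{theorem}\label{T:entropy}
Let $\phi''(r)=\sqrt{\log(1/r)/(r(1-r))}$ and $\Phi=-\sum_i\phi(p_i)$. For every $\ell\ge2$, the influence variance of the convex learner~\eqref{E:FY} is a strict index, and
\[
\tfrac34S(p)\le V(p)\le S(p)\qquad\text{for all }p\in\Delta.
\]
Equality holds on the right whenever $p$ is uniform on its support.
\end{theorem}

\subsection{Models with inputs}

Let $E$ be a finite set of equally weighted inputs, and let $L_i(\theta)$ be the loss of the output $\theta$ on the label $i$. Suppose each input carries label $i$ with frequency $p_i$. If the model can choose its outputs freely, then the risk is a sum over the inputs and its Hessian is block diagonal. Since $V$ is homogeneous of degree zero in the weights, the influence variance of the whole sample is $|E|V(p)$. For symmetric $V$ the labels may also be permuted separately at each input. This covers uniform mislabeling of an arbitrary ground truth.

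Next let the learner be regular, and let the output be a linear function of a feature vector $\varphi(u)\in\mathbb R^k$, $u\in E$. Assume that one feature is constant and that the second moment matrix $F$ of the features is invertible. The optimal output is the constant $\hat\theta(p)$, the gradients are $\nabla L_i\otimes\varphi(u)$, and the Hessian is $H\otimes F$. The influences are thus $X_{ij}\,\varphi(u)^TF^{-1}\varphi(u')$, and their variance is $kV(p)$. Corollary~\ref{C:regular} therefore holds for both kinds of model.

\section{Discussion}\label{S:disc}

Whether the variance of influence measures heterogeneity is a property of the loss. With three or more classes, it is incompatible with the regularity under which influence is usually computed. The obstruction is absent for two classes, and it does not prevent the variance from peaking at an equal mix. Our results are therefore consistent with the experiments of~\cite{HMR}. They exclude a guarantee valid for all samples, but not good behavior on a particular family of mixtures. Our positive results concern models with free outputs, and we make no such claim for constrained architectures.

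We have not used the descent formulas of~\cite[Theorems~1 and~2]{HMR}, which need correction. For the squared loss, $\mathbb V[X]$ is a smooth function of $p$ and $1/n$, and deleting a uniformly random point preserves $p$ in expectation. The average change is therefore $O(n^{-2})$, rather than a decrease of order $1/n$.

Three questions remain open. We do not know the exact value of $\beta_\ell$ for $\ell\ge4$. Theorem~\ref{T:upper} does not address responses that oscillate too much to have an order. Finally, we do not know whether $V=S$ can hold exactly for $\ell\ge3$. By Lemma~\ref{L:compare} at most one risk, up to a linear term, can achieve this.

\section{Proofs}\label{S:proofs}

\subsection{Proofs of basic facts}

\begin{proof}[Proof of Lemma~\ref{L:risk}]
(a) As an infimum of linear functions, $\Phi$ is concave, homogeneous and upper semicontinuous. A finite concave function on a simplex is also lower semicontinuous~\cite[Theorem~10.2]{Rock}. Along a minimizing sequence $\theta^{(k)}$ we have
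\[
\Phi(w+he_j)\le\Phi(w)+o(1)+hL_j(\theta^{(k)})
\]
for small $h$ of either sign. Divide by $h$, let $k\to\infty$, and then let $h\to0$.

(b) By the implicit function theorem, the equation $\sum_iw_iL_i'(\theta)=0$, where $L_i'$ is the gradient in $\theta$, has a $C^1$ solution $\hat\theta(w)$ for $w$ near $p$ in $\mathbb R^\ell$, with $\partial_i\hat\theta=-H^{-1}L_i'$. For $w\ge0$ this solution is a minimizer, by convexity. Hence $\partial_j\Phi=L_j(\hat\theta(w))$, and we differentiate once more.

(c) The function $L_i$ is convex and at least $\Phi(e_i)$. Extend $\Psi=-\Phi$ by $+\infty$ outside $\Delta$. Then $L_i=\Psi^*-\theta_i$, where $\Psi^*$ is the convex conjugate. For $p\in\Delta$ this gives $\inf_\theta\sum_ip_iL_i=-\Psi^{**}(p)=\Phi(p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:formula}]
The vectors $\sqrt{p_i}\,e_i$ are orthonormal for the Fisher inner product, and in this basis the Hessian of $\Phi$ has entries $\sqrt{p_ip_j}X_{ij}$. It annihilates $p$, which spans the orthogonal complement of the tangent space. Hence $V=\|M_\Psi\|^2$. In the coordinates $x$ the inner product has matrix $\diag(1/x_i)+\mathbf 1\mathbf 1^T/p_0$, whose inverse is $J$. This proves (a).

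For (b), the projection onto the tangent space has matrix $\Pi=I-\sqrt p\sqrt p^{\,T}$ in the same basis. Expanding $\tr[(\Pi\diag(a_i))^2]$ gives~\eqref{E:sep}, and differentiating gives~\eqref{E:h}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:compare}]
Let $\epsilon'>\epsilon$, and suppose $\Phi_1-\Phi_2-\epsilon'S$ has a positive maximum. It is attained in an open face of positive dimension, and there $M_{\Psi_1}\succeq M_{\Psi_2}+\epsilon'I$. Since $\tr M\ge\|M\|$ for $M\succeq0$, we get $V_1\ge(\sqrt{V_2}+\epsilon')^2$ at that point, a contradiction. Now let $\epsilon'\downarrow\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:edges}]
Write $v_{ij}(t)=V((1-t)e_i+te_j)$, and let $i,j,k$ be distinct. Merging $k$ into $j$ gives
\[
V\bigl((1-t)e_i+\epsilon e_j+(t-\epsilon)e_k\bigr)\ge v_{ij}(t).
\]
Letting $\epsilon\downarrow0$ yields $v_{ik}\ge v_{ij}$, so $v_{ij}$ does not depend on $j$. It does not depend on $i$ either, because $v_{ik}(t)=v_{ki}(1-t)=v_{kj}(1-t)=v_{jk}(t)$.
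\end{proof}

\subsection{Proofs of the obstruction}

\begin{proof}[Proof of Lemma~\ref{L:barrier}]
At $p=(1-t)e_0+tq$ the vector $q-e_0$ has squared length $1/(t(1-t))$. It is orthogonal to every vector $\xi$ tangent to $\Delta'$ at $q$. If $\xi$ has unit length at $q$, then $\sqrt t\,\xi$ has unit length at $p$. At the point $p+r(q-e_0)+\xi$ the function $gK$ equals
\[
g(t+r)\,K\Bigl(q+\frac{\xi}{t+r}\Bigr).
\]
Its second derivatives in $(r,\xi)$ at the origin form the blocks $g''K$, $(g/t)'\nabla K$ and $gM_K/t^2$. In an orthonormal basis at $p$ these become
\[
t(1-t)g''K,\qquad\sqrt{1-t}\,(g'-g/t)\nabla K,\qquad(g/t)M_K.
\]
The function $\psi$ contributes only to the first block, where it gives $t(1-t)\psi''=s$. This proves~\eqref{E:blocks}.

Put $\rho_\gamma=\sum_iq_i^\gamma$, $\rho=\rho_{1+\alpha}$ and $\Lambda=\min(\beta,2)$, so that $K=\Lambda(1-\rho)$. The squared length of a gradient is the variance under $q$ of the partial derivatives. Together with~\eqref{E:sep} this gives
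\[
\frac{|\nabla\rho|^2}{(1+\alpha)^2}=\rho_{1+2\alpha}-\rho^2,\qquad
\frac{\|M_\rho\|^2}{\alpha^2(1+\alpha)^2}=\rho_{2\alpha}-2\rho_{1+2\alpha}+\rho^2.
\]
The left side of~\eqref{E:K} therefore equals
\[
\Lambda^2\bigl[2(1-\rho)-(1-\rho_{2\alpha})\bigr].
\]
If $\alpha\ge1$, then $\rho_{2\alpha}\le\rho$, and the bracket is at most $1-\rho$. If $\frac12<\alpha\le1$, apply the inequality $1-y^\sigma\ge\sigma(1-y)$ with $\sigma=2-1/\alpha\in(0,1]$ and $y=q_i^\alpha$, and average with the weights $q_i$. This gives $1-\rho_{2\alpha}\ge\sigma(1-\rho)$, so the bracket is at most $(1-\rho)/\alpha$. In both cases it is at most $2(1-\rho)/\Lambda$, which proves~\eqref{E:K}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:sag}]
Put $G(t,q)=\psi(t)-\Psi(t,q)$. For fixed $t$ this function is concave in $q$ and vanishes at the vertices of $\Delta'$. Hence $G\ge0$.

\emph{Step 1: $\Psi\ge0$.} Let $\omega(t)=\max_q\sqrt{V(t,q)}$. By continuity of $V$ at $e_0$, it tends to $0$ with $t$. The matrix $M_{G(t,\cdot)}$, computed on $\Delta'$, is $-t$ times a diagonal block of $M_\Psi$, so its norm is at most $t\omega(t)$. By Lemma~\ref{L:risk}(c), $G(t,\cdot)$ is a risk on $\Delta'$. Comparing it with the zero risk by Lemma~\ref{L:compare} gives $G(t,q)\le t\omega(t)S(q)$. Thus $\Psi(t,q)/t\to0$ as $t\downarrow0$. This ratio is nondecreasing in $t$ by convexity, so $\Psi\ge0$.

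\emph{Step 2: a boundary inequality.} Since $v>0$ on $(0,1)$, the function $\Psi$ is strictly convex on every edge of $\Delta'$. So $G(1,\cdot)$ is positive at the midpoints of these edges. By continuity the same holds for $G(t_1,\cdot)$ for some $t_1\in(0,1)$. The identity $q=\sum_{i,j}q_iq_j(e_i+e_j)/2$ and concavity now bound $G(t_1,q)$ below by a positive multiple of $1-\sum_iq_i^2$. As $1-y^\alpha\le\max(1,\alpha)(1-y)$ on $[0,1]$, there is $c_0>0$ with
\begin{equation}\label{E:start}
G(t_1,q)\ge c_0K(q)\qquad\text{for all }q\in\Delta'.
\end{equation}

\emph{Step 3: the comparison function.} The assumption on the order gives $s(u)\le(1+o(1))(u/t)^\alpha s(t)$ as $t\downarrow0$, uniformly in $0<u\le t$. By~\eqref{E:psi} we have $\psi'-\psi/t=t^{-1}\int_0^ts(u)(1-u)^{-1}du$. Hence the two positive ratios
\begin{equation}\label{E:ratios}
\frac{(1+\alpha)(\psi'-\psi/t)}{s},\qquad\frac{\alpha(1+\alpha)\psi}{ts}
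\end{equation}
have upper limit at most $1$ as $t\downarrow0$. In particular they are bounded on $(0,t_1]$, and so is $\psi'/s$.

Fix $\mu\in(0,1)$, and choose $\zeta>0$ with $\mu(1+\zeta)^2<1-\zeta$. For $0<\epsilon\le1$ and $B>0$ put
\[
\lambda(t)=\frac{\mu}{1+Bt^\epsilon},\qquad g=\lambda\psi.
\]
For every $B$ we have $|t\lambda'|\le\epsilon\lambda$ and $|t^2\lambda''|\le2\epsilon\lambda$. Define
\[
r_0=\frac{t(1-t)g''}{\lambda s},\qquad r_1=\frac{(1+\alpha)(g'-g/t)}{\lambda s},\qquad r_2=\frac{\alpha(1+\alpha)g}{\lambda ts},\qquad r=\max_k|r_k|.
\]
Uniformly in $B$ and in $t\in(0,t_1]$, we have $r_0=1+O(\epsilon)$, while $r_1$ and $r_2$ differ from the ratios~\eqref{E:ratios} by $O(\epsilon)$. We can therefore fix $\epsilon$, $t_0\in(0,t_1)$ and $C_0$, all independent of $B$, such that
\[
r_0\ge1-\zeta\ \text{ and }\ r\le C_0\ \text{ on }(0,t_1],\qquad r\le1+\zeta\ \text{ on }(0,t_0].
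\]
Now take $B$ so large that $g(t_1)\le c_0$ and $\lambda C_0^2<1-\zeta$ on $[t_0,t_1]$. Then $\lambda r^2<1-\zeta$ on all of $(0,t_1]$. If $q$ is not a vertex, then $K(q)>0$, and Lemma~\ref{L:barrier} gives
\begin{equation}\label{E:strict}
\|M_{\psi-gK}\|^2\le s^2-2\lambda s^2K\,(1-\zeta-\lambda r^2)<v(t).
\end{equation}

\emph{Step 4: the maximum principle.} We use the usual touching argument for degenerate elliptic equations~\cite{CIL}. The function $\Psi-(\psi-gK)=gK-G$ is continuous on $[0,t_1]\times\Delta'$. It vanishes if $t=0$ or $q$ is a vertex, and it is nonpositive at $t=t_1$ by~\eqref{E:start}. Suppose it has a positive maximum. At the maximum point $0<t<t_1$ and $q$ is not a vertex. Differentiating within the open face containing this point gives $0\preceq M_\Psi\preceq M_{\psi-gK}$, so $V(t,q)<v(t)$ by~\eqref{E:strict}. But merging the contaminating classes one at a time shows that $V(t,q)\ge v(t)$, a contradiction.

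Hence $\Psi\le(1-\lambda K)\psi$ for $t\le t_1$. Let $t\downarrow0$, and then let $\mu\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:upper}]
There is nothing to prove for $\beta\le1$. For $\beta>1$, Lemma~\ref{L:sag} at $q=(1/N,\dots,1/N)$ gives
\[
\min(\beta,2)\,(1-N^{-\beta/2})\le1.
\]
For $\beta>2$ this would say $N^{\beta/2}\le2$, which is false since $N\ge2$. For $\beta\le2$ it is the asserted inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:regular}]
Suppose no merge increases $V$, and let $\hat\theta_i$ be the minimizer of $L_i$. By Lemma~\ref{L:risk}(b), $V$ is continuous, and $V(p)=0$ exactly when the $\hat\theta_i$ with $p_i>0$ all coincide. If two of the $\hat\theta_i$ coincide, then $v\equiv0$ by Lemma~\ref{L:edges}, so all of them coincide.

Otherwise $V$ is an index. Put $b_i=\nabla L_i(\hat\theta_0)$, so that $b_0=0$ and $b_1\ne0$. The Hessian of $\Psi$ at $e_0$ in the coordinates $x$ is $A_{ij}=b_i^TH^{-1}b_j$. Hence $v(t)\sim A_{11}^2t^2$ with $A_{11}>0$. Apply Lemma~\ref{L:sag} with $\beta=2$ and $q=(e_1+e_2)/2$. Since $K(q)=1$, it gives $\Psi(t,q)=o(t^2)$. Therefore $q^TAq=0$, that is, $b_1+b_2=0$.

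By convexity, $\hat\theta_0$ then minimizes $L_0+L_1+L_2$. The same argument at the vertex $e_1$ shows that $\hat\theta_1$ minimizes this sum as well. Its minimizer is unique, so $\hat\theta_0=\hat\theta_1$, a contradiction.
\end{proof}

\subsection{Proofs for the constructions}

By Lemma~\ref{L:risk}(c), it suffices in each case to construct a continuous convex $\Psi$ on $\Delta$ that is $C^2$ on the open faces.

\begin{proof}[Proof of Theorem~\ref{T:lower}\textup{(a)--(c)}]
(a) Take $\Psi''=(t(1-t))^{\beta/2-1}$. Then $V=(t(1-t))^\beta$.

(b) Let $\sigma_2=p_0p_1+p_0p_2+p_1p_2$, $\sigma_3=p_0p_1p_2$ and $\Psi=-\sigma_2-3\sigma_3$. With $t=x_1+x_2$,
\[
A=\begin{pmatrix}2+6x_2&6t-2\\6t-2&2+6x_1\end{pmatrix},\qquad\det A=36\sigma_2\ge0,
\]
so $\Psi$ is convex. We also have $\det J=\sigma_3$ and $\tr(JA)=2\sigma_2+18\sigma_3$. Hence
\[
V=(\tr JA)^2-2\det(JA)=4\sigma_2^2+324\sigma_3^2.
\]
This function satisfies~\eqref{E:schur}, and $v(t)=4t^2(1-t)^2$.

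(c) Let $\alpha=\beta/2\le\frac12$, and take $\Psi=\sum_i\phi(p_i)$, where $\phi(0)=\phi'(0)=0$ and
\[
r\phi''(r)=a(r)=\frac{2r^\alpha}{1+2r^\alpha}.
\]
By~\eqref{E:sep}, $V$ is continuous and symmetric, and $v(t)=((1-t)a(t)+ta(1-t))^2\sim4t^\beta$. By~\eqref{E:h} it remains to prove
\begin{equation}\label{E:hconcave}
h_R''<0\ \text{ on }(0,1)\qquad\text{for every }R\le1.
\end{equation}
From $ra'=\alpha a(1-a)$ we get $(ra)''=a'\,(1+\alpha(1-2a))>0$. So $h_R''$ increases with $R$, and it suffices to treat $R=1$. Here $h_1=a^2+2ra(1-a)$, and
\[
\frac{r^2h_1''}{2\alpha a(1-a)}=a\bigl[\alpha(2-3a)-1\bigr]+r\bigl[1-2a+\alpha(1-6a(1-a))\bigr].
\]
If $a\ge\frac12$, the first term is negative. The second is nonpositive, since $1-6a(1-a)\le(2a-1)^2\le2a-1$. If $a<\frac12$, the first term is at most $-\frac32a^2$ and the second is at most $\frac32r$. In this case $a>r^\alpha\ge\sqrt r$, so the sum is again negative.
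\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lower}\textup{(d)}]
We modify the example of (c) with $\alpha=\frac12$ near each vertex. First we give up some convexity to gain a margin in~\eqref{E:schur}. Then we use that margin to raise the exponent.

\emph{Step 1: construction.} We now have $\phi'(r)=2\log(1+2\sqrt r)$, and for $r\le\frac14$,
\begin{equation}\label{E:elem}
\phi''(r)\ge r^{-1/2},\qquad0\le\phi'(r)\le4\sqrt r,\qquad(ra)''\ge\tfrac14r^{-1/2}.
\end{equation}
Fix a smooth function $\chi\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $0<\tau\le\frac1{20}$ and $0<\delta\le\kappa\le1$. Below, $C$ denotes constants independent of $N,\tau,\kappa,\delta$. Define $\eta$ and $m$ by $\eta(0)=\eta'(0)=0$ and
\[
\eta''(t)=\Bigl(1-\chi\Bigl(\frac t{2\tau}\Bigr)\Bigr)\phi''(1-t)-\chi\Bigl(\frac t{2\tau}\Bigr)\frac{\kappa}{\sqrt t},\qquad
m(t)=\exp\Bigl(-\delta\int_t^1\chi\Bigl(\frac u\tau\Bigr)\frac{du}u\Bigr).
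\]
Thus $\eta=-\frac43\kappa t^{3/2}$ for $t\le2\tau$, and $m=1$ for $t\ge2\tau$. For $t\ge4\tau$ the difference $\phi(1-t)-\eta(t)$ is an affine function $l(t)$. On the region $t=x_1+\dots+x_N<5\tau$ set
\[
\Psi=l(t)+m(t)\Bigl(\eta(t)+\sum_{i\ge1}\phi(x_i)\Bigr).
\]
This agrees with $\sum_{i\ge0}\phi(p_i)$ for $t\ge4\tau$. Make the same change at every vertex, and keep $\Psi=\sum_i\phi(p_i)$ elsewhere. The regions are disjoint. The resulting $\Psi$ is symmetric, continuous, and smooth on the open faces. By (c), only the region $t<5\tau$ needs to be checked.

There the Hessian is $mA$, where $A=\diag(\phi''(x_i))+d\mathbf 1^T+\mathbf 1d^T$ and
\[
d_i=\frac{\eta''}2+\frac{m'}m\phi'(x_i)+b,\qquad b=\frac{m'}m\eta'+\frac{m''}{2m}\Bigl(\eta+\sum_j\phi(x_j)\Bigr).
\]

\emph{Step 2: convexity.} We have $\eta''\ge-\kappa t^{-1/2}$, $0\le m'/m\le\delta/t$ and $|b|\le C\delta t^{-1/2}$. Put $Q=\sum_i\xi_i^2/\sqrt{x_i}$. By Cauchy--Schwarz and~\eqref{E:elem},
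\[
\Bigl(\sum_i\xi_i\Bigr)^2\le\sqrt{Nt}\,Q,\qquad\Bigl(\sum_i\phi'(x_i)\xi_i\Bigr)^2\le16t^{3/2}Q.
\]
It follows that
\[
\xi^TA\xi\ge\bigl(1-(\kappa+C\delta)\sqrt N-8\delta N^{1/4}\bigr)Q.
\]
Take $\kappa=c_1/\sqrt N$, with $c_1$ a small absolute constant. Then $\Psi$ is convex. This is the only place where $N$ enters.

\emph{Step 3: estimates for the variance.} Write $a_i=a(x_i)$ and $\langle f\rangle=\sum_{i\ge1}x_if_i$. Lemma~\ref{L:formula}(a) and $J\mathbf 1=(1-t)x$ give $V=m^2W$, where
\begin{align*}
W={}&\sum_{i\ge1}a_i^2-2\langle a^2\rangle+\langle a\rangle^2+4(1-t)\bigl(\langle ad\rangle-\langle a\rangle\langle d\rangle\bigr)\\
&+2(1-t)(1-2t)\langle d\rangle^2+2t(1-t)\langle d^2\rangle.
\end{align*}
Let $W_0$ be the same expression with each $d_i$ replaced by $\eta''/2$.

We write $T=\mathcal O(\epsilon t^\gamma)$ if, on every open face and for all $i,j\ge1$ in its support,
\[
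|T|\le C\epsilon t^\gamma,\qquad\Bigl|\frac{\partial T}{\partial x_i}\Bigr|\le C\epsilon t^{\gamma-1},\qquad
|(\partial_i-\partial_j)T|\le C\epsilon t^{\gamma-3/2}\bigl|\sqrt{x_i}-\sqrt{x_j}\bigr|.
\]
By the product rule these estimates can be multiplied. For a function of $t$ alone the third condition is automatic. If $k(r)=r^\gamma f(\sqrt r)$, with $f$ a fixed smooth function on $[0,1]$ and $\gamma\ge\frac32$, then $|k''(r)|\le Ct^{\gamma-3/2}r^{-1/2}$ for $r\le t$. Hence $\sum_ik(x_i)=\mathcal O(t^\gamma)$. In particular,
\[
\sum_ia_i^2-4t,\ \ \sum_i\phi(x_i),\ \ \langle a\rangle,\ \ \langle\phi'\rangle\ =\ \mathcal O(t^{3/2}),\qquad
\langle a^2\rangle,\ \ \langle a\phi'\rangle,\ \ \langle(\phi')^2\rangle\ =\ \mathcal O(t^2).
\]
The definitions also give $\eta''=\mathcal O((\kappa+\sqrt\tau)t^{-1/2})$, $m'/m=\mathcal O(\delta t^{-1})$ and $b=\mathcal O(\delta t^{-1/2})$. Passing from $W_0$ to $W$ thus changes $\langle d\rangle$, $\langle ad\rangle$ and $\langle d^2\rangle$ by $\mathcal O(\delta t^{1/2})$, $\mathcal O(\delta t)$ and $\mathcal O(\delta t^0)$, respectively. We conclude that
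\begin{equation}\label{E:W}
W_0=4t+\mathcal O\bigl((\kappa+\sqrt\tau)t\bigr),\qquad W-W_0=\mathcal O(\delta t).
\end{equation}
The formula for $W$ and~\eqref{E:W} show that $V$ is continuous.

\emph{Step 4: Schur's condition.} If $c_1$ and $\tau$ are small absolute constants, then $W>0$ and $\partial W/\partial x_i>0$ by~\eqref{E:W}. Since $m'\ge0$, this proves~\eqref{E:schur} for the pairs $(i,0)$.

Now let $0<x_i<x_j$. The function $W_0$ is given by~\eqref{E:sep} with $a_0=(1-t)\eta''\le1$. Hence
\[
(\partial_i-\partial_j)W_0=h_R'(x_i)-h_R'(x_j),\qquad R=(1-t)^2\eta''+\langle a\rangle\le1.
\]
For $t\ge2\tau$ we have $V=W_0$, and~\eqref{E:hconcave} applies. For $t<2\tau$ we have $1-R\ge\frac12\kappa t^{-1/2}$. By~\eqref{E:hconcave} and~\eqref{E:elem},
\[
h_R''(r)=h_1''(r)-2(1-R)(ra)''\le-\frac{\kappa}{4\sqrt{tr}}\qquad(0<r\le t).
\]
Integrating from $x_i$ to $x_j$ and using~\eqref{E:W}, we obtain
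\[
(\partial_i-\partial_j)W\ge\Bigl(\frac\kappa2-C\delta\Bigr)\frac{\sqrt{x_j}-\sqrt{x_i}}{\sqrt t}.
\]
This is positive for all $\delta\le c_2\kappa$, where $c_2$ is a small absolute constant. As $m$ depends only on $t$, condition~\eqref{E:schur} follows.

Finally, on an edge and for $t\le\tau$, the function $\Psi-l$ is a positive multiple of $t^\delta(\phi(t)-\frac43\kappa t^{3/2})=t^{3/2+\delta}f(\sqrt t)$, where $f$ is smooth and $f(0)=\frac83-\frac43\kappa>0$. So $v(t)$ is asymptotic to a positive multiple of $t^{1+2\delta}$. This proves (d) with $c=2c_1c_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:entropy}]
The function $\phi''$ is positive and integrable on $(0,1)$, and $a(r)^2=r\log(1/r)/(1-r)$. So $a$ extends continuously with $a(0)=0$ and $a(1)=1$. By~\eqref{E:sep}, $V$ is continuous and symmetric, and
\begin{equation}\label{E:defect}
V=S-\sum_ip_i(a_i-R)^2.
\end{equation}
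This gives the upper bound and the case of equality.

Put $r=e^{-u}$ with $u\ge0$. Then $a=e^{-y(u)}$, where $y(u)=\frac12\log\int_0^1e^{uz}dz$. The numbers $2y'$ and $2y''$ are the mean and variance of the law on $[0,1]$ with density proportional to $e^{uz}$. Hence $\frac14\le y'\le\frac12$ and $0\le y''\le\frac18$. In particular $e^{-u/2}\le a\le1$, and by Cauchy--Schwarz
\[
(1-a)^2\le\Bigl(\int_0^u\tfrac12e^{-z/2}dz\Bigr)^2\le\frac u4.
\]
Since $R$ is the mean of the $a_i$, the sum in~\eqref{E:defect} is at most $\sum_ip_i(1-a_i)^2\le S/4$. This proves the lower bound.

It remains to check~\eqref{E:schur}. We have $h_R(r)=r\log(1/r)-r(R-a)^2+R^2r$, and differentiation gives
\[
rh_R''=-1+2a(R-a)\bigl(y'+(y')^2-y''\bigr)-2a^2(y')^2.
\]
Here $0\le y'+(y')^2-y''\le\frac34$, and $a(R-a)\le\frac14$ because $R\le1$. Thus $rh_R''\le-\frac58$, and~\eqref{E:schur} follows from~\eqref{E:h}.
\end{proof}

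\end{document}
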